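# Steering Cascades: The Approximability of Polarizing Campaigns in Online Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spread–acknowledge model of Tu and Neumann, viral content travels through a network by an independent cascade and shifts the innate opinions of the users it reaches. Polarizing content pushes different users in opposite directions. The resulting objectives are neither monotone nor submodular, and their approximability was left open. We determine the optimal order of the approximation ratio for weighted cascades with any fixed resharing probability in $(0,1)$. With $k=\alpha n$ seeds, polarization and every other positive semidefinite index can be maximized within a factor $\Omega(\alpha^2)$, and for polarization it is NP-hard to beat $O(\alpha^2)$. For independent symmetric opinions, the algorithm achieves the same ratio for the expected *increase* of the index. The main tool is a steering theorem: a lottery over sets of $\alpha n$ seeds can move the exposure probabilities of all users simultaneously by $\Omega(\alpha)$, each in a prescribed direction. We also obtain ratios polynomial in $\alpha$ for critical and supercritical cascades. Finally, we obtain constant ratios in every live-edge model in which each user ignores all others with constant probability.

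## 1 Introduction

A divisive article can make its supporters more supportive and its opponents more hostile. Tu and Neumann [16] modelled this by coupling the independent cascade model [10] with Friedkin–Johnsen (FJ) opinion dynamics [6]. In their experiments, seeding $0.5\%$ of the users with polarizing content raised polarization by up to $59\%$.

Their approximation guarantees, however, cover only non-polarizing content, and none covers the polarization index. For polarizing content they use heuristics and ask for an approximation algorithm. The obstacle is cancellation. A seed who moves the index in the desired direction also exposes users who move it back, and this spill-over can far exceed the direct effect. We therefore study three questions:

1. *How precisely can a limited number of seeds control who is exposed?*
2. *Can a provably damaging polarizing campaign be found efficiently?*
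3. *What is the best possible guarantee?*

**Our contributions.** Write $\alpha=k/n$ for the fraction of users that may be seeded.

We first show that cascades can be *steered*. The exposure probabilities achievable by lotteries over sets of at most $k$ seeds contain a full $n$-dimensional cube, whose radius does not depend on $n$. For weighted cascades with resharing probability $\delta\in(0,1)$, the radius is $\Omega(\alpha)$, which is optimal (Theorem 2). The graph may have arbitrary degrees, hubs, leaves and short cycles. Smaller radii are available in critical and supercritical networks and in general live-edge models (Theorems 2 and 3).

Steering lets us optimize over a cube instead of over seed sets. This gives an $\Omega(\alpha^2)$-approximation for all five quadratic indices of [16], for polarizing and marketing campaigns alike (Theorem 5 and Corollary 6). For independent symmetric opinions, such as the uniform opinions in the experiments of [16], the ratio also holds for the expected increase of the index. To our knowledge, these are the first approximation guarantees for polarizing content in this model.

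We then show that the order $\alpha^2$ is optimal for polarization, already for weighted cascades on unweighted graphs (Theorem 7). We also show that for worst-case opinions and probabilities the increase cannot be approximated at all (Theorem 8), so some assumption is needed for that objective.

These results concern the order of the approximation ratio. We have not optimized the constants, which are far from practical. All proofs are in the appendix.

## 2 Related work

The closest work is [16]. For marketing campaigns, it gives a ratio close to $1-1/e$ for the sum of opinions. It also uses the sandwich method [11] to obtain data-dependent ratios for two indices whose matrices are entrywise nonnegative. Biondi et al. [2] analyze a different coupling of cascades and FJ dynamics, with a focus on opinion trajectories.

Adversaries who change opinions directly, without a cascade, were studied by Chen and Rácz [5] and Gaitonde et al. [7]. In that setting, Tu, Neumann and Gionis [17] use semidefinite programming to obtain a ratio of order $\alpha^2$ from a consensus start. Our steering theorem makes such tools, in particular Nesterov's theorem [14], usable in the presence of a cascade.

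Signed influence objectives are known to be hard. Abebe et al. [1] show that in a deterministic model of overexposure it is NP-hard to decide whether a positive payoff is achievable within a budget. Theorem 8 is in the same spirit. He and Kempe [9] prove strong inapproximability for the difference of two influence functions.

Our proofs use reverse reachable sets [3] and the method of conditional expectations. Fixing a few users to remove correlations is reminiscent of correlation rounding [15]. The analytic continuation behind Theorem 3 follows an idea from Littlewood-type problems [4] and lossy population recovery [12].

## 3 Preliminaries

Let $G=(V,E)$ be an undirected graph with $n$ users, positive edge weights and Laplacian $L$.

**Information spread.** We use the possible-world description from [16]. Each edge gives two arcs. The arc $(u,v)$ has a probability $p_{uv}$, and $p_{uv}=0$ for non-arcs. Arcs are labelled independently: *spread* with probability $\delta p_{uv}$, *acknowledge* with probability $(1-\delta)p_{uv}$, and *ignore* otherwise.

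A simple path is *live* if all its arcs are labelled spread, except that the last may be labelled acknowledge. Let $A_v$ be the set of users with a path of spread arcs to $v$, and let $R_v\supseteq A_v$ be the set of users with a live path to $v$. Both contain $v$.

Given seeds $S$, user $v$ *spreads* if $A_v\cap S\ne\emptyset$ and is *exposed* if $R_v\cap S\neq\emptyset$. Let $X(S)\in\{0,1\}^V$ indicate the exposed users. For $a\in\mathbb R^V$, put $f_a(S)=\mathbb E\langle a,X(S)\rangle$.

**Opinions.** The innate opinions are $s\in[0,1]^V$. An exposed user $u$ adds $\Delta_u$ to $s_u$, where

$$\Delta_u=\min\{\varepsilon,1-s_u\}\ \text{ if } s_u\ge\tau,\qquad \Delta_u=-\min\{\varepsilon,s_u\}\ \text{ if } s_u<\tau .$$

Marketing campaigns are the case $\tau=0$. The FJ equilibrium for the adjusted opinions $\hat s$ is $(I+L)^{-1}\hat s$.

**Indices.** An index is a form $\hat s^\top M\hat s$ with $M$ positive semidefinite. Polarization [13] has

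$$M=(I+L)^{-1}\bigl(I-\mathbf 1\mathbf 1^\top/n\bigr)(I+L)^{-1}.$$

Disagreement, internal conflict, controversy and disagreement–controversy are also of this type. With $\odot$ denoting the entrywise product, define

$$\Phi(x)=(s+\Delta\odot x)^\top M(s+\Delta\odot x),\qquad \mathcal I(S)=\mathbb E\,\Phi(X(S)),\qquad F(S)=\mathcal I(S)-\Phi(0).$$

We call $\mathcal I(S)$ the *index* and $F(S)$ the *increase*.

**Admissible networks.** Fix $B\ge1$ and $\delta\in(0,1]$ such that

$$\kappa:=1-\varrho B>0,\qquad\text{where }\varrho:=(1-\delta)(1+\delta B).$$

A user $\ell$ is *pendant* if it has exactly one neighbor $v$ and $p_{v\ell}=1$. All other users form the *core*. The network is *$(B,\delta)$-admissible* if

- $\sum_u p_{uv}\le B$ for every $v$;
- $p_{uv}\le 1/2$ whenever $v$ is in the core;
- no two pendant users are adjacent.

The *weighted cascade* $p_{uv}=1/\deg(v)$, used in the experiments of [16], is $(1,\delta)$-admissible for every $\delta\in(0,1]$ on every graph without an isolated edge. For the classical cascade, $\delta=1$, every $B$ is allowed, so supercritical networks are included.

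With probability at least $\gamma:=4^{-B}$, all arcs into a given core user are labelled ignore. Unless stated otherwise, $c$, $C$ and implicit constants depend only on $B$ and $\delta$.

## 4 Steering the spread of viral content

### 4.1 The steering theorems

**Definition 1.** An *$\eta$-steering algorithm* has two phases. The first reads only the network and $k$, and outputs a center $x^\circ\in[0,1]^V$. The second receives a vector $a$, which may depend on $x^\circ$, and outputs a set $S$ with $|S|\le k$. With probability at least $1-\rho$,

$$f_a(S)\ \ge\ \langle a,x^\circ\rangle+\eta\|a\|_1 .$$

The running time is polynomial in the input size, $1/\eta$ and $\log(1/\rho)$.

Suppose such a set exists for every $a$. By separation, every point of the cube $x^\circ+[-\eta,\eta]^V$ is then the exposure vector of a lottery over feasible seed sets. In our constructions, $x^\circ$ estimates the exposure vector of a random campaign that does not look at $a$.

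**Theorem 2.** *Admissible networks have an $\eta$-steering algorithm with*

1. *$\eta=c\alpha$, if $\delta B<1$ and $n\ge C\alpha^{-3}$;*
2. *$\eta=c\alpha^{13}$, for any value of $\delta B$, if $n\ge C\alpha^{-15}$.*

The first bound has optimal order, since a network without edges forces $\eta\le\alpha/2$.

A *live-edge model* is any efficiently samplable random family of sets $R_v\ni v$, where $v$ is exposed if and only if $R_v$ contains a seed. Arbitrary correlations are allowed.

**Theorem 3.** *For all $\alpha,\gamma\in(0,1]$ there are $\eta>0$ and $n_0$ with the following property. Live-edge models with $n\ge n_0$ and $\Pr[R_v=\{v\}]\ge\gamma$ for all $v$ have an $\eta$-steering algorithm with $\lfloor\alpha n\rfloor$ seeds.*

This covers linear threshold models whose incoming weights sum to at most $1-\gamma$. It also covers the spread–acknowledge model for every $\delta\in[0,1]$, provided all $p_{uv}\le1/2$ and the sums $\sum_up_{uv}$ are bounded.

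### 4.2 Cancelling the spill-over

Let $T_u$ contain each core user $v$ independently with probability $\delta p_{uv}$. Seeding $T_u$ imitates what $u$ would do as a seed. Exchanging $T_u$ for $u$ should therefore change mainly the exposure of $u$.

Short cycles spoil this cancellation, and for a hub the set $T_u$ may exceed the entire budget. We handle the first problem by also seeding the users that are strongly tied to $u$. Hubs and pendant users are treated separately.

**Parameters.** Put $\alpha_0=\kappa\alpha/(32B)$. For part 1 of Theorem 2, let $\chi\ge1$ be a constant upper bound on $\max_v\mathbb E|R_v|^2$, which Lemma 9 provides. For part 2, let $\chi=2/\alpha_0^2$. Set

$$\theta=\frac{\kappa\gamma}{56B^2\chi},\quad J=\Big\lceil\frac\chi\theta\Big\rceil,\quad \lambda=\frac\theta J,\quad W=1+2B+\frac{4J+2B}\theta,\quad \beta=\frac{\alpha\lambda}{8W}.$$

Then $\beta=\Theta(\alpha/\chi^6)$ and $\lambda W=O(1)$.

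**Close users and hubs.** Work in the graph induced by the core. Let $A_u^{[J]}$ be the first $J$ users found by a backward breadth-first search of $A_u$ with fixed tie-breaking, or all of $A_u$ if it is smaller. Estimate all probabilities $\Pr[v\in A_u^{[J]}]$ to within $\theta/4$ by simulation.

Distinct core users $u,v$ are *close* if, in at least one of the two orders, this estimate is at least $3\theta/4$ or $p_{uv}\ge\theta$. Let $\Gamma(u)$ be the set of users close to $u$. When the estimates are correct, as we assume from now on,

$$\Pr[v\in A_u^{[J]}]\le\theta\quad\text{and}\quad p_{uv}\le\theta\qquad\text{for all core } v\notin\Gamma(u)\cup\{u\}. \tag{1}$$

There are at most $n(2J+B)/\theta$ close pairs. Hence the numbers

$$\omega(u)=1+|\Gamma(u)|+\sum_v(p_{uv}+p_{vu})$$

sum to at most $Wn$. A core user is a *hub* if $\omega(u)>4W/\alpha$, and *ordinary* otherwise. Let $H$ be the set of hubs and $N$ the set of ordinary users. Then $|H|\le k/4$.

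**Three seeding schemes.** A scheme consists of a base set and some controlled users. Each controlled user $u$ is *active* with probability $\beta$. If inactive, it contributes its default set. If active, it contributes one of its options, chosen according to a distribution $\xi_u$. The seed set is the union of the base and all contributions, and all random choices are independent. Let $U$ contain each core user independently with probability $\alpha_0$.

| Controlled users | Base | Default | Options of $u$ |
|---|---|---|---|
| pendant users | $\emptyset$ | $\emptyset$ | $\{u\}$; $\ T_u$ |
| ordinary users | $H\cup U$ | $\emptyset$ | $\Gamma(u)$; $\ \Gamma(u)\cup\{u\}$; $\ \Gamma(u)\cup\{u\}\cup T_u$ |
| hubs | $\emptyset$ | $\{u\}$ | $\emptyset$; $\ \{u\}$ |

Each user $u$ is controlled in exactly one scheme. In that scheme, let $Z_u$ be the union of the base and the contributions of the other users. The *leverage* of $u$ is the difference between the largest and smallest value of $\mathbb E f_a(Z_u\cup O)$ over the options $O$ of $u$. Let $o_u$ be the infimum of the leverage over all choices of $\xi$.

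**Lemma 4.** *For every $a\in\mathbb R^V$, we have $\sum_{u\in V}o_u\ge c\|a\|_1$.*

The steering algorithm starts with uniform distributions $\xi_u$ and fixes the best option of each user in turn. It then samples from the three resulting schemes and keeps the best feasible seed set.

## 5 Algorithms

Let $\Lambda$ be the difference between the maximum and the minimum of $\Phi$ on $[0,1]^V$.

**Algorithm 1.**

1. Run the first phase of the steering algorithm to obtain $x^\circ$.
2. Use semidefinite programming to find $y\in[-1,1]^V$ that approximately maximizes $\Phi(x^\circ+\eta y)$.
3. Run the second phase with $a=\nabla\Phi(x^\circ+\eta y)$ and return its seed set $S$.

**Theorem 5.** *Given an $\eta$-steering algorithm, Algorithm 1 returns a set $S$ of at most $k$ seeds with*

$$\mathbb E\,\mathcal I(S)\ \ge\ \mathbb E\,\Phi(x^\circ)+\tfrac{\eta^2}{4}\Lambda . \tag{2}$$

*Consequently, with maxima taken over all $S'\subseteq V$:*

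1. *For arbitrary opinions, $\mathbb E\,\mathcal I(S)\ge\frac{\eta^2}4\max_{S'}\mathcal I(S')$.*
2. *If $(Ms)_u\Delta_u\ge0$ for all $u$, then $\mathbb EF(S)\ge\frac{\eta^2}4\max_{S'}F(S')$.*
3. *If the $s_u$ are independent, each symmetric about $\tau=1/2$ and without an atom there, then $\mathbb EF(S)\ge\frac{\eta^2}4\,\mathbb E\max_{S'}F(S')$.*

In part 3, both expectations include the opinions, and the optimum is chosen after seeing them. Part 1 is most informative when the initial index is small, while parts 2 and 3 give no credit for the initial index.

Combining Theorem 5 with Theorems 2 and 3 gives our main algorithmic result.

**Corollary 6.** *For every index, the three guarantees of Theorem 5 are achieved in polynomial time with ratio*

- *$\Omega(\alpha^2)$ on admissible networks with $\delta B<1$ and $k\ge Cn^{2/3}$, including weighted cascades with any fixed $\delta\in(0,1)$;*
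- *$\Omega(\alpha^{26})$ on all admissible networks with $k\ge Cn^{14/15}$;*
- *a positive constant depending only on $\alpha$ and $\gamma$ in the models of Theorem 3.*

**Remark.** Take uniform opinions and $\varepsilon=0.1$. Exposure multiplies the variance of a user's innate opinion by exactly $1.592$. By identity (9) below, a campaign chosen without seeing the opinions raises expected polarization by at most $59.2\%$, with equality when everyone is exposed. This agrees with the largest increases that [16] reports for uniform opinions.

## 6 Hardness

The first ratio in Corollary 6 is optimal for the polarization index, up to a constant factor.

**Theorem 7.** *There is an absolute constant $c_0>0$ such that the following holds for all fixed rational $\delta\in[0,1]$, $\varepsilon\in(0,1/4]$ and $\alpha\in(0,10^{-5}]$. Consider polarization under weighted cascades on unweighted graphs of minimum degree at least two, with $\tau=1/2$ and $k=\lfloor\alpha n\rfloor$. It is NP-hard to distinguish the following cases:*

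- *some feasible $S$ has $\mathcal I(S)\ge F(S)\ge c_0\varepsilon^2n$;*
- *every feasible $S$ has $F(S)\le\mathcal I(S)\le50\alpha^2\varepsilon^2n$.*

Both quantities can be estimated to this accuracy by simulation. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio for the polarization index under weighted cascades with fixed $\delta\in(0,1)$ is $\Theta(\alpha^2)$.

The next result shows that the guarantees for the increase cannot hold unconditionally.

**Theorem 8.** *Fix rational $\delta,\alpha\in(0,1)$, and let $\varepsilon$ and the edge weights be part of the input. On $(1,\delta)$-admissible networks, it is NP-hard to decide whether some set of at most $\alpha n$ seeds increases expected polarization.*

## 7 Conclusions

A constant fraction of the users suffices to control the exposure probabilities of all users separately, within a constant range. This makes polarizing campaigns approximable despite their lack of monotonicity and submodularity. For subcritical weighted cascades, the resulting ratio $\Theta(\alpha^2)$ for polarization is optimal.

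Two questions remain open. For $\delta=1$, we only know that the optimal exponent of $\alpha$ lies between $2$ and $26$. Also, our hardness results use worst-case opinions, so a better ratio may be possible for random opinions.

## A Overview of the Appendix

Sections B.1–B.4 prove the steering theorems. Section B.5 analyzes Algorithm 1. Sections B.6 and B.7 contain the two reductions.

## B Omitted Proofs

### B.1 Estimates for reverse reachable sets

A superscript $-u$ or $-Y$ means that a set is computed after deleting the user $u$ or the set $Y$ from the graph. Put $h(j)=j(1-\alpha_0)^j$.

**Lemma 9.** *If $\delta B<1$, then $\mathbb E|R_v|^2=O(1)$. For either choice of $\chi$ in Section 4.2, and for every $v$,*

$$\Pr[|A_v|>J]\,(1-\alpha_0)^J\le\theta,\qquad \mathbb E\sum_{u\in R_v\setminus\{v\}}h(|R_v^{-u}|)\le\chi .$$

*The last bound also holds with $A_v$ in place of $R_v$. All bounds remain valid in the core graph.*

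*Proof.* Let $n_t$ be the size of layer $t$ in a backward breadth-first search of $R_v$, and put $m=\delta B$. Then $\mathbb En_1\le B$ and $\mathbb En_1^2\le B^2+B$. For $t\ge1$, given the earlier layers, $n_{t+1}$ is at most a sum of independent Bernoulli variables of total mean at most $mn_t$. Hence

$$\mathbb En_{t+1}\le m\,\mathbb En_t,\qquad \mathbb En_{t+1}^2\le m^2\,\mathbb En_t^2+m\,\mathbb En_t .$$

If $m<1$, this gives $\mathbb En_t^2=O(m^t)$, and Minkowski's inequality proves the first claim.

Suppose $\chi\ge\mathbb E|R_v|^2$. The first bound follows from Markov's inequality and $\chi/J\le\theta$. The second holds because the sum is at most $|R_v|^2$.

Now suppose $\chi=2/\alpha_0^2$. Then $(1-\alpha_0)^J\le1/(\alpha_0J)\le\theta$. If $u$ is the $j$-th user discovered after $v$, then $R_v^{-u}$ contains the $j$ users discovered earlier. Since $h(x)\le\alpha_0^{-1}e^{-\alpha_0x/2}$, the sum is at most $\alpha_0^{-1}\sum_{j\ge1}e^{-\alpha_0j/2}\le2/\alpha_0^2$. The same arguments apply to $A_v$ and to the core graph. ∎

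### B.2 Proof of Lemma 4

We bound the weight of $a$ on pendant users, on ordinary users and on hubs, in that order. For a core user $v$, put

$$q_{tv}=\frac{(1-\delta)p_{tv}}{1-\delta p_{tv}}\le\varrho\,p_{tv}.$$

This is the probability that $(t,v)$ is labelled acknowledge, given that it is not labelled spread. The inequality uses $1/(1-\delta/2)\le1+\delta B$.

*Step I: Pendant users.* Let $\ell$ be pendant with neighbor $v$, and write $p=p_{\ell v}\le1/2$. The set $Z_\ell$ does not contain $\ell$, and it contains $v$ with probability at most $\beta B\le1/2$. Under the seeds $Z_\ell$, let $e$ be the probability that $v$ does not spread, and $e'$ the probability that $v$ is not exposed. Then $e\ge\gamma/2$ and $e'\le e$.

The label of $(\ell,v)$ is irrelevant unless $\ell$ is a seed. We may therefore couple the two options so that $T_\ell=\{v\}$ exactly when this label is spread. In that case, both options expose the same users. Otherwise, the option $T_\ell$ adds nothing to $Z_\ell$, while the option $\{\ell\}$ exposes $\ell$, and also $v$ if the label is acknowledge.

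The values of the two options thus differ by $(1-\delta p)e\,a_\ell+(1-\delta)p\,e'a_v$. It follows that

$$|a_\ell|\le\tfrac4\gamma o_\ell+\varrho\,p_{\ell v}|a_v| .$$

For a core user $v$, define the following sums over its pendant neighbors:

$$b_v=\sum_\ell a_\ell,\qquad \mu_v=\sum_\ell p_{\ell v},\qquad r_v=\frac4\gamma\sum_\ell o_\ell .$$

Put $r=\sum_vr_v$. Then

$$|b_v|\le\sum_\ell|a_\ell|\le\varrho\mu_v|a_v|+r_v\le|a_v|+r_v. \tag{3}$$

The other two schemes seed only core users. No simple path between core users passes through a pendant user, and an unseeded pendant user is exposed exactly when its neighbor spreads. From now on we therefore work in the core graph, where

$$f_a(S)=\sum_{v}\bigl(a_v\Pr[v\text{ is exposed}]+b_v\Pr[v\text{ spreads}]\bigr),\qquad \sum_tp_{tv}\le B-\mu_v .$$

We need one more fact. For any random set of core seeds independent of the labels,

$$\Pr[u\text{ is exposed}\mid u\text{ does not spread}]\le\sum_tq_{tu}\Pr[t\text{ spreads}\mid u\text{ does not spread}]. \tag{4}$$

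To see this, reveal the seeds and the set of spread arcs. Then take a union bound over the arcs from spreading users to $u$.

*Step II: Decoupling around an ordinary user.* Fix $u\in N$ and any $\xi$. Call two distinct ordinary users *far* if they are not close. Put

$$Z=Z_u\cup\Gamma(u),\qquad Z^0=H\cup U\cup\Gamma(u).$$

Let $Z'$ be the union of the contributions of the other ordinary users, so that $Z=Z^0\cup Z'$.

An ordinary user $x$ lies in $Z'$ with probability at most $\beta\omega(x)\le\lambda/2$, by a union bound over the contributions. Now condition on an event $Y\cap Z=\emptyset$ of positive probability, where $Y$ is fixed. This conditions each contribution separately, on an event of probability at least $1-\beta\ge1/2$. It does not affect $U\setminus Y$. Therefore

$$\Pr[x\in Z'\mid Y\cap Z=\emptyset]\le\lambda\qquad(x\in N). \tag{5}$$

Let $e=\Pr[A_u\cap Z=\emptyset]$, so that $e\ge\gamma(1-\alpha_0-\lambda)\ge\gamma/2$. For a nonempty set $Y$ of users far from $u$, let

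$$e_Y=\Pr[A_u^{-Y}\cap Z=\emptyset\mid Y\cap Z=\emptyset].$$

We claim that

$$|e_Y-e|\le3\theta|Y|. \tag{6}$$

Modify both probabilities in two ways. First, stop the search from $u$ after $J$ users. By Lemma 9 and the presence of $U$, this increases each probability by at most $\theta$. Second, replace $Z$ by $Z^0$ in the event, keeping the conditioning. By (5), this increases each probability by at most $J\lambda=\theta$.

The two truncated searches coincide unless $A_u^{[J]}$ meets $Y$. By (1), this happens with probability at most $\theta|Y|$. A set disjoint from $Y$ avoids $Z^0$ with the same probability with or without the conditioning. Hence $|e_Y-e|\le2\theta+\theta|Y|$, which proves (6).

*Step III: Ordinary users.* Let $V_1,V_2,V_3$ be the values of the three options of $u$, in the order of the table. Consider

$$D_u=\frac{V_2-V_1}{e}-(V_3-V_2)=\sum_v\bigl(K_{vu}a_v+K'_{vu}b_v\bigr).$$

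Here $K_{vu}$ is the same combination of the three probabilities that $v$ is exposed, and $K'_{vu}$ is that of the three probabilities that $v$ spreads. The number $|D_u|$ is at most $3/\gamma$ times the leverage of $u$. Both coefficients vanish for $v\in H\cup\Gamma(u)$, because these users are always seeded.

**Coefficients of far users.** Let $v$ be far from $u$, and condition on $R_v^{-u}=Y$. This event depends only on arcs that enter a user of $Y$ and do not start at $u$. Put

$$\pi=1-\prod_{y\in Y}(1-\delta p_{uy}),\qquad \pi'=1-(1-p_{uv})\prod_{y\in Y\setminus\{v\}}(1-\delta p_{uy}).$$

Then $T_u$ meets $Y$ with probability $\pi$, and $u\in R_v$ with probability $\pi'$. Moreover, $0\le\pi'-\pi\le(1-\delta)p_{uv}$.

If $u\notin R_v$, then $R_v=Y$. If $u\in R_v$, then $R_v=Y\cup A_u^{-Y}$. Indeed, a live path from a user outside $Y$ to $v$ must visit $u$ before it visits $Y$. The set $A_u^{-Y}$ depends only on arcs entering users outside $Y$, so it is independent of the arcs examined so far.

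Let $m_Y=\Pr[Y\cap Z=\emptyset]\le(1-\alpha_0)^{|Y|}$. This is zero unless all users of $Y$ are far from $u$, and then $\pi\le\theta|Y|$ by (1). Under the three options, the conditional probabilities that $v$ is not exposed are

$$m_Y(1-\pi'+\pi'e_Y),\qquad m_Y(1-\pi'),\qquad m_Y(1-\pi')(1-\pi).$$

Consequently,

$$K_{vu}=\mathbb E\Bigl[m_Y\Bigl((\pi'-\pi)+\pi'\bigl(\tfrac{e_Y}{e}-1\bigr)+\pi'\pi\Bigr)\Bigr].$$

By (6), we obtain $|K_{vu}|\le(1-\delta)p_{uv}+\zeta_{vu}$, where

$$\zeta_{vu}=\frac{7\theta}\gamma\,\mathbb E\bigl[\pi'h(|Y|)\bigr]=\frac{7\theta}\gamma\,\mathbb E\bigl[\mathbf 1[u\in R_v]\,h(|R_v^{-u}|)\bigr].$$

The same computation with $A_v$ in place of $R_v$ has $\pi'=\pi$. It gives $|K'_{vu}|\le\zeta'_{vu}$, where $\zeta'_{vu}$ is defined using $A_v$. These bounds do not depend on $\xi$. By Lemma 9,

$$\sum_u\zeta_{vu}\le\kappa/8,\qquad\sum_u\zeta'_{vu}\le\kappa/8 . \tag{7}$$

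**Coefficients of $u$ itself.** We have $K'_{uu}=1$. Also, $K_{uu}$ is the probability that $Z$ does not expose $u$, given that $u$ does not spread.

Let $t$ be far from $u$, and condition on $A_u=Y$ and $Y\cap Z=\emptyset$. If $t\in Y$, then $t$ does not spread. Otherwise the arcs into $t$ are unconditioned, and $t$ spreads only if it is seeded or one of these arcs is labelled spread. By (5), this has probability at most $\delta B+\alpha_0+\lambda$. Now (4) gives

$$K_{uu}\ge d_u:=1-\sum_{t\in H\cup\Gamma(u)}q_{tu}-(\delta B+\alpha_0+\lambda)\sum_{t\text{ far from }u}q_{tu}.$$

For far $t$ we have $p_{tu}\le\theta$, and hence

$$(\delta B+\alpha_0+\lambda)q_{tu}+(1-\delta)p_{tu}\le\bigl(\varrho+2(\theta B+\alpha_0+\lambda)\bigr)p_{tu}\le\Bigl(\varrho+\frac{\kappa}{4B}\Bigr)p_{tu}.$$

It follows that

$$d_u-\sum_{t\text{ far from }u}(1-\delta)p_{tu}\ \ge\ 1-\varrho(B-\mu_u)-\frac\kappa4=\frac{3\kappa}4+\varrho\mu_u. \tag{8}$$

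**Summation.** Taking the infimum over $\xi$, we get for every $u\in N$

$$d_u|a_u|\le\frac3\gamma o_u+|b_u|+\sum_{v\text{ far from }u}\Bigl(\bigl((1-\delta)p_{uv}+\zeta_{vu}\bigr)|a_v|+\zeta'_{vu}|b_v|\Bigr).$$

Sum over $u$. Since being far is symmetric, (3), (7) and (8) give

$$\sum_{v\in N}\Bigl(\frac{5\kappa}8+\varrho\mu_v\Bigr)|a_v|\le\frac3\gamma\sum_{u\in N}o_u+\Bigl(1+\frac\kappa8\Bigr)\sum_{v\in N}\bigl(\varrho\mu_v|a_v|+r_v\bigr).$$

Write $a_N$ and $a_H$ for the restrictions of $a$. As $\varrho\mu_v\le1$, we conclude that

$$\frac\kappa2\|a_N\|_1\le\frac3\gamma\sum_{u\in N}o_u+2r .$$

*Step IV: Hubs.* Let $u\in H$, and consider the difference between the values of its two options. The terms belonging to $u$ equal $e(Ka_u+b_u)$. Here $e\ge\gamma$ is the probability that $u$ does not spread from $Z_u$, and $K\ge1-\varrho(B-\mu_u)$ by (4). By (3), these terms have absolute value at least $\gamma\kappa|a_u|-r_u$.

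For $v\ne u$, seeding $u$ changes the exposure of $v$ only if $u\in R_v$ and all other hubs in $R_v$ are active. The coefficient of $a_v$ is therefore at most

$$\mathbb E\bigl[\mathbf 1[u\in R_v]\,\beta^{|R_v\cap H|-1}\bigr].$$

Sum this over $u\in H\setminus\{v\}$. For $v\in N$ the result is at most $\max_jj\beta^{j-1}=1$. For $v\in H$ it is at most $\max_j(j-1)\beta^{j-1}=\beta$. The same bounds hold for the coefficients of $b_v$. Using (3) again,

$$\sum_{u\in H}o_u\ge(\gamma\kappa-2\beta)\|a_H\|_1-2\|a_N\|_1-2r.$$

Since $\beta\le\gamma\kappa/4$, each of $r$, $\|a_N\|_1$ and $\|a_H\|_1$ is $O(\sum_uo_u)$. Finally, (3) gives $\|a\|_1\le2\|a_N\|_1+2\|a_H\|_1+r$. ∎

### B.3 Proof of Theorem 2

We may assume $\|a\|_1=1$. Every expectation below can then be estimated to any inverse polynomial accuracy by simulation and Hoeffding's inequality.

**Improving the schemes.** Let $\bar x$ be the average of the expected exposure vectors of the three schemes when all $\xi_u$ are uniform. It does not depend on $a$.

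Process the users one at a time, and replace the uniform distribution $\xi_u$ by the currently best option. The largest of at most three numbers exceeds their mean by at least a third of their range. So this step increases the expected value of $f_a$ in the scheme of $u$ by at least $\beta o_u/3$, up to the estimation error.

Let $S$ be drawn from one of the three final schemes, chosen uniformly. By Lemma 4, sufficiently accurate estimates give

$$\mathbb Ef_a(S)\ge\langle a,\bar x\rangle+6\eta\qquad\text{for some }\eta=\Theta(\beta).$$

**The budget.** The hub scheme uses at most $k/4$ seeds. In the scheme for ordinary users, $|S|$ is at most $|H|+|U|$ plus the sizes of the contributions. This sum of independent terms has mean at most $k/4+\alpha_0n+\beta Wn\le3k/4$. Its variance is at most

$$\alpha_0n+2\beta\sum_{u\in N}\omega(u)^2\le\alpha_0n+\lambda Wn=O(n).$$

In the pendant scheme, $|S|$ is at most the number of active users, which has mean at most $k/8$ and variance at most $n$.

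By Chebyshev's inequality, $\Pr[|S|>k]=O(1/(\alpha^2n))$. We have $\beta=\Theta(\alpha)$ in part 1 and $\beta=\Theta(\alpha^{13})$ in part 2. So the stated bounds on $n$ make this probability at most $\eta$.

**Selecting one set.** Replace oversized samples by $\emptyset$. This costs at most $\eta$ in expectation. Since $f_a(S)-\langle a,\bar x\rangle\le1$ always, a sample satisfies $f_a(S)\ge\langle a,\bar x\rangle+4\eta$ with probability at least $\eta$.

Draw $O(\eta^{-1}\log(2/\rho))$ samples, estimate their values to within $\eta$, and keep the best. Its value is at least $\langle a,\bar x\rangle+2\eta$. The first phase outputs an empirical estimate $x^\circ$ with $\|x^\circ-\bar x\|_\infty\le\eta$, which completes the proof. ∎

### B.4 Proof of Theorem 3

Assume $\|a\|_1=1$. Put $\sigma_v=\operatorname{sign}(a_v)$ and $\sigma(R)=\sum_{v\in R}\sigma_v$. Let $\mathcal T=[1-\alpha/2,\,1-\alpha/4]$.

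For $t\in\mathcal T$ and $|x|\le\alpha/8$, seed each user $v$ independently with probability $1-te^{-x\sigma_v}$, which lies in $[0,5\alpha/8]$. The expected value of $f_a$ is

$$g(t,x)=\sum_va_v\Bigl(1-\mathbb E\bigl[t^{|R_v|}e^{-x\sigma(R_v)}\bigr]\Bigr).$$

Let $\bar x$ be the expected exposure vector for $x=0$ and uniform $t\in\mathcal T$. It does not depend on $a$. We have $\partial_xg(t,0)=t\psi(t)$, where

$$\psi(z)=\sum_va_v\,\mathbb E\bigl[\sigma(R_v)z^{|R_v|-1}\bigr].$$

This polynomial satisfies $\psi(0)\ge\gamma$. On the open unit disc, it satisfies $|\psi(z)|\le\max_jj|z|^{j-1}\le1/(1-|z|)$.

By Montel's theorem, the analytic functions with these two properties form a compact family. None of them vanishes identically on $\mathcal T$. Hence the average of $t|\psi(t)|$ over $\mathcal T$ is at least some $\mu=\mu(\alpha,\gamma)\in(0,1]$.

Since $te^{|x|}\le e^{-\alpha/8}$, we also have

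$$|\partial_x^2g|\le\max_jj^2e^{-\alpha j/8}\le36/\alpha^2.$$

Choose $t$ uniformly and put $x=\operatorname{sign}(\psi(t))\,\mu\alpha^2/36$. By Taylor's theorem, the expected value of $f_a$ is at least $\langle a,\bar x\rangle+\mu^2\alpha^2/72$.

Set $6\eta=\mu^2\alpha^2/72$. The budget is exceeded with probability $O(1/(\alpha n))$, which is at most $\eta$ for large $n$. The selection step of Section B.3 now applies. The algorithm guesses the sign of $\psi(t)$, which increases the number of samples by a constant factor. ∎

### B.5 Proof of Theorem 5

Let $g=\nabla\Phi(x^\circ)$ and $Q=\operatorname{diag}(\Delta)M\operatorname{diag}(\Delta)\succeq0$. Then

$$\Phi(x^\circ+y)=\Phi(x^\circ)+\langle g,y\rangle+y^\top Qy .$$

With $q^*=\max_{y\in[-1,1]^V}y^\top Qy$, this gives $\Lambda\le\|g\|_1+q^*$.

Nesterov [14] proved that for positive semidefinite $Q$, hyperplane rounding of the semidefinite relaxation yields a sign vector of expected value at least $\frac2\pi q^*$. By repetition, we find with high probability a sign vector $y_1$ with $y_1^\top Qy_1\ge q^*/2$. After possibly negating it, $\langle g,y_1\rangle\ge0$.

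Let $y$ be the better of $y_1$ and $\operatorname{sign}(g)$, and put $x=x^\circ+\eta y$. Then

$$\Phi(x)-\Phi(x^\circ)\ge\max\{\eta\|g\|_1,\ \eta^2q^*/2\}\ge\eta^2\Lambda/3 .$$

For $a=\nabla\Phi(x)$, convexity and the steering guarantee give

$$\mathcal I(S)\ge\Phi(x)+f_a(S)-\langle a,x\rangle\ge\Phi(x)+\eta\|a\|_1-\eta\langle a,y\rangle\ge\Phi(x).$$

Make the total failure probability at most $\eta^2/16$. Even on failure, $\mathcal I(S)\ge\Phi(x^\circ)-\Lambda$. Since $\frac{15}{16}\cdot\frac13-\frac1{16}=\frac14$, inequality (2) follows.

Part 1 follows from (2) and $\Phi(x^\circ)\ge\min_{[0,1]^V}\Phi\ge0$. For the other two parts, note that $\max_{S'}F(S')\le\Lambda$. It thus suffices to show $\mathbb E[\Phi(x^\circ)-\Phi(0)]\ge0$.

In part 2, the linear and the quadratic term of $\Phi(x^\circ)-\Phi(0)$ are both nonnegative.

In part 3, symmetry gives $\mathbb E\Delta_u=0$, and hence $\mathbb E[s_u\Delta_u]=\mathbb E[(s_u-\frac12)\Delta_u]\ge0$. By independence, every fixed $x\in[0,1]^V$ satisfies

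$$\mathbb E[\Phi(x)-\Phi(0)]=\sum_uM_{uu}\bigl(2x_u\,\mathbb E[s_u\Delta_u]+x_u^2\,\mathbb E[\Delta_u^2]\bigr)\ge0 . \tag{9}$$

The center $x^\circ$ is independent of the opinions, so (9) applies to it. ∎

### B.6 Proof of Theorem 7

Notation in this section and the next is local.

Consider a system of $m$ equations $y_iy_jy_l=\sigma$ over $\{\pm1\}$, each on three distinct variables. Håstad [8] proved that for every fixed $\zeta>0$, it is NP-hard to distinguish systems in which a $1-\zeta$ fraction of the equations can be satisfied from systems in which at most a $1/2+\zeta$ fraction can.

We take $\zeta=\alpha$. We may assume that the system is connected: start with a smaller $\zeta$, repeat every equation many times, and add a few connecting equations.

Let $g(y)$ be the average of $\sigma y_iy_jy_l$ over the equations. This function is odd and multilinear. In the second case, therefore, $|g|\le2\alpha$ whenever all variables lie in $[-1,1]$.

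*Step I: The network.* Put $T=\lceil100/(\varepsilon\alpha)^2\rceil$. Create two *literals* $(i,+1)$ and $(i,-1)$ for each variable. For each equation $y_iy_jy_l=\sigma$ and each $t\in\{\pm1\}^3$, create $T$ *followers* adjacent to $(i,t_1)$, $(j,t_2)$ and $(l,t_3)$. These followers have sign $\sigma t_1t_2t_3$, and literals have sign $+1$.

This gives a connected graph $G_0$, say on $n_0$ vertices. Replace each vertex by $D=n_0^2T$ clones, and each edge by a complete bipartite graph. Let $G$ consist of two disjoint copies of the result. A user $u$ of sign $\sigma_u$ has opinion $1/2+\sigma_u/4$, so $\Delta_u=\varepsilon\sigma_u$.

Followers have degree $3D$, and literals have degree at least $4TD$. A follower therefore has an outgoing spread arc with probability at most $1/T$. Literals form at most a $1/T$ fraction of each copy.

Every Laplacian eigenvalue of $G$ is $D$ times a Laplacian eigenvalue or a degree of $G_0$. A connected graph on $n_0$ vertices has spectral gap at least $n_0^{-2}$, so all nonzero eigenvalues of $G$ are at least $T$.

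Let $Y_1$ and $Y_2$ be the averages of $\sigma_uX_u$ over the two copies. Split the adjusted opinions into their averages on the copies and an orthogonal remainder. This gives

$$0\le\Phi(X)-\frac{n\varepsilon^2}4(Y_1-Y_2)^2\le\frac n{T^2}. \tag{10}$$

In particular, $\Phi(0)\le n/T^2$.

*Step II: The cascade evaluates $g$.* Fix a copy, with average $Y$ and follower set $\mathcal F$. Put

$$\widetilde Y=\frac1{|\mathcal F|}\sum_{u\in\mathcal F}\sigma_u(1-X_u).$$

The signs of the followers sum to zero, so $|Y+\widetilde Y|\le2/T$.

Let $\nu=1-1/(3D)$. Let $h_{i,\pm}$ be the number of spreading clones of $(i,\pm1)$, and put $y_i=\nu^{h_{i,+}}-\nu^{h_{i,-}}\in[-1,1]$. For a follower $u$ with $h_u$ spreading neighbors, put $\psi_u=\nu^{h_u}$. Expanding the products shows that

$$\frac1{|\mathcal F|}\sum_{u\in\mathcal F}\sigma_u\psi_u=\frac{g(y)}8 . \tag{11}$$

For distinct unseeded followers $u$ and $u'$,

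$$\bigl|\Pr[X_u=0]-\mathbb E\psi_u\bigr|\le\frac1T,\qquad\bigl|\Pr[X_u=X_{u'}=0]-\mathbb E[\psi_u\psi_{u'}]\bigr|\le\frac2T. \tag{12}$$

Indeed, the probabilities equal the expectations exactly if spreading neighbors are counted after deleting $u$, or $u$ and $u'$, respectively. The deletion changes these counts only if a deleted follower has an outgoing spread arc.

*Step III: Soundness.* Suppose that $|g|\le2\alpha$, and let $|S|\le k$. At most a $3\alpha$ fraction of $\mathcal F$ is seeded. Dropping the seeded followers therefore changes each of $\widetilde Y$ and the left side of (11) by at most $3\alpha$.

By (12), the second moments of the two remaining sums differ by at most $2/T+1/|\mathcal F|\le3/T$. Hence

$$\sqrt{\mathbb EY^2}\le6\alpha+\frac\alpha4+\sqrt{\frac3T}+\frac2T\le7\alpha .$$

This holds in both copies. By (10), $\mathcal I(S)\le49\alpha^2\varepsilon^2n+n/T^2\le50\alpha^2\varepsilon^2n$.

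*Step IV: Completeness.* Let $y^*$ satisfy a $1-\alpha$ fraction of the equations. In the first copy, seed all clones of the literals $(i,y_i^*)$. This uses at most $n/T\le k$ seeds. It gives $Y_2=0$ and, in the first copy, $y_i=-y_i^*|y_i|$.

Let $d_i$ count the clones of $(i,-y_i^*)$ that have no incoming spread arc. The $d_i$ are independent, and $\mathbb Ed_i\ge D/4$. Since $\nu^D\ge2/3$,

$$|y_i|\ge\nu^{D-d_i}-\nu^D\ge\frac{2d_i}{9D}.$$

So the term of each satisfied equation has expectation at most $-18^{-3}$. It follows that

$$\mathbb Eg(y)\le-(1-\alpha)18^{-3}+\alpha\le-1.6\cdot10^{-4}.$$

By (11) and (12), $\mathbb EY_1\ge2\cdot10^{-5}-3/T\ge10^{-5}$. Jensen's inequality and (10) now give $F(S)\ge10^{-11}\varepsilon^2n$. ∎

### B.7 Proof of Theorem 8

We reduce from deciding whether a graph $(V_0,E_0)$ on $N$ vertices has an independent set of size $t$, where $2\le t\le N$.

*Step I: A signed linear objective.* The users are the vertices of $V_0$, two users $e,e'$ for each edge $e$, and one user $z$. Set $p_{ve}=1/2$ for $v\in e$, $p_{ee'}=1/2$, and $p_{vz}=1/N$ for $v\in V_0$. All other probabilities are zero. This network is $(1,\delta)$-admissible.

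Put $a_e=K$ and $a_{e'}=-2(K+1)$. If $j$ endpoints of $e$ are seeded and $e,e'$ are not, these two users contribute

$$c_j=K(1-2^{-j})-(K+1)\bigl(1-(1-\delta/2)^j\bigr)>-1$$

to $f_a$. If $e$ or $e'$ is seeded, they contribute at most $-1$. Choose the integer $K$ so that

$$P:=2c_1-c_2=\frac{K-(K+1)\delta^2}4\ge N .$$

Put $a_v=1-c_1\deg(v)$ for $v\in V_0$, with degrees taken in $(V_0,E_0)$.

The function $j\mapsto j/(1-(1-1/N)^j)$ is strictly increasing. Let $A$ be the midpoint of its values at $t-1$ and $t$, and put $a_z=-A$. A set $S\subseteq V_0$ that spans $m_S$ edges has

$$f_a(S)=|S|-P\,m_S-A\bigl(1-(1-1/N)^{|S|}\bigr).$$

This is positive for independent sets of size at least $t$, and negative for all other nonempty $S\subseteq V_0$. Adding seeds outside $V_0$ to a subset of $V_0$ strictly lowers $f_a$. Thus, if no independent set of size $t$ exists, every nonempty seed set has negative value. All nonzero values have absolute value at least $2^{-\operatorname{poly}(N)}$.

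*Step II: Realizing it as polarization.* Take $\tau=1/2$. Add $3m$ isolated users with opinion $1$ and $m$ isolated users with opinion $0$, where $m=\lceil N/\alpha\rceil$. Their opinions never change, and the budget is now at least $N$.

Give each earlier user the opinion $\bar s+\lambda a_u$, where $\bar s=\frac34+\frac{\lambda}{4m}\sum_ua_u$. Choose $\lambda>0$ so small that these opinions lie in $(1/2,7/8)$. The mean of all opinions is then $\bar s$.

Let $\varepsilon<1/8$, and give every edge weight $\varepsilon$. The matrix $M$ differs from $I-\mathbf 1\mathbf 1^\top/n$ by $O(\varepsilon n)$ in operator norm. Extending $a$ by zero to the isolated users, we obtain

$$F(S)=2\varepsilon\lambda f_a(S)+O(\varepsilon^2n^2).$$

Moreover, $F(S)=0$ if $S$ contains only isolated users. For a sufficiently small $\varepsilon$ of polynomial bit length, a feasible set with $F(S)>0$ therefore exists if and only if $(V_0,E_0)$ has an independent set of size $t$. ∎
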